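\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\title{Exact High-order Inference at Logarithmic Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
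We consider the recovery of $n$ binary labels from two kinds of data: the parities of the hyperedges of a hypergraph of order $m$, flipped with probability $p<1/2$, and the labels themselves, flipped with probability $q<1/2$. We give a polynomial-time algorithm that recovers every label whenever a parity version of the Cheeger constant is at least $C(m,q)\log n/(1-2p)^2$. No assumption is made on degrees or codegrees, and the order of the bound is information-theoretically optimal. For fixed noise levels, the result lowers the hyperedge expansion required by Ke and Honorio from roughly $n$ to $n^{1-m/2}\log n$. It also covers hypergraphs with $O(n\log n)$ hyperedges, far below the $n^{m/2}$ needed by known efficient algorithms that use the hyperedges alone. The algorithm decides each parity by solving a short game between two competing labelings.
\end{abstract}

\section{Introduction}

In \emph{structured prediction}, many labels must be predicted jointly from local evidence. The labels may be communities in a social network, segments of an image, or tags in a sentence. A Markov random field encodes the evidence as a sum of unary potentials and interaction potentials, and interactions among more than two entities are indexed by a hypergraph $\G=(\V,\E)$. With binary labels and parity interactions, inference takes the form
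\begin{equation}\label{eq:map}
\operatorname*{maximize}_{y\in\{\pm1\}^{\V}}\quad
w\sum_{i\in\V} z_i y_i+\sum_{e\in\E}X_e\prod_{i\in e}y_i\,,
\end{equation}
where $z$ and $X$ are node and hyperedge observations and $w>0$ is a weight. Problem \eqref{eq:map} is NP-hard in general. We ask when the labels can be found efficiently if the hypergraph is arbitrary but the noise is random.

\subsection{Recovery from Unary and High-order Observations}

We follow the generative approach of \citet{globerson}, in which $X$ and $z$ are noisy measurements of a true labeling $y^*$. Exact recovery on graphs was studied by \citet{abbe} and \citet{bello}, among others. \citet{ke} extended the model to $m$-uniform hypergraphs with $m=2,6,10,\dots$ Their method obtains $\pm y^*$ from $X$ by a conic program over tensors, and then reads the sign from $z$.

Recovery from $X$ alone is the noisy planted $m$-XOR problem. On random hypergraphs, $\Theta(n\log n)$ hyperedges suffice statistically \citep{ahn}. The best polynomial-time algorithms, however, need order $n^{m/2}$, and low-degree lower bounds suggest that this is unavoidable \citep{basu,mao,schmidhuber}. On arbitrary hypergraphs, \citet[Theorem~3]{ghkm} recover the parities of most hyperedges in polynomial time, given order $n^{m/2}\log^3n$ of them. So we should not expect to go below $n^{m/2}$ if $z$ is used only for the sign.

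On a \emph{random} hypergraph, a correlated labeling such as $z$ can be amplified by a majority vote at each node (\citealp{bogdanov}; \citealp[Theorem~2.3]{schmidhuber}). This works because the hyperedges through a node are otherwise nearly disjoint. For arbitrary hypergraphs, the closest work we know is that of \citet{ghoshal}. Given $z$, they approximately solve nearly satisfiable systems of order $3$ with large average degree. They also give conditional hardness at order $4$, when the violated equations are adversarial. Efficient decoders for general sparse codes \citep{qldpc} require low noise, whereas here both noise levels may be close to $1/2$.

\begin{problem}[Efficient Recovery]
Can arbitrarily weak node observations remove the $n^{m/2}$ barrier on non-random hypergraphs of every order?
\end{problem}

\subsection{Recovery and Expansion}

\citet{ke} measure connectivity by a Cheeger constant $\phi_\G$ defined on the $(m/2)$-subsets of $\V$. Their guarantee (Theorem~4.1 and Corollary~4.4 of that paper) is nonvacuous only if $\phi_\G\ge n^{1-1/(2m)}$. Even $\phi_\G>0$ forces $\Omega(n^{m/2})$ hyperedges. The likelihood suggests a different quantity: the number of parities that change when a set of labels is flipped, divided by the size of the set. We call its minimum $\psi_\G$ (Definition~\ref{def:psi}).

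\begin{problem}[Optimal Expansion]
How large must $\psi_\G$ be to guarantee exact inference? Does the answer change if the algorithm must be efficient?
\end{problem}

\noindent\textbf{Summary of results.}
\begin{itemize}
\item Our main result is Theorem~\ref{thm:main}. For every $m\ge2$, even or odd, and all $p,q<1/2$, exact inference is possible in time $n^{O(m)}$ once
\[
\psi_\G\ \ge\ C(m,q)\,\frac{\log n}{(1-2p)^2}\,.
\]
For fixed $p,q$ and even $m$, this holds as soon as $\phi_\G\ge C'n^{1-m/2}\log n$. For $m=6$, the requirement on $\phi_\G$ falls from more than $n^{11/12}$ to order $n^{-2}\log n$.
\item On \emph{every} hypergraph, we recover the true parities of all but $C(m,q)\,n\log n/(1-2p)^2$ hyperedges (Theorem~\ref{thm:parities}). This is the type of guarantee given by \citet{ghkm}, with the node observations reducing $n^{m/2}\log^3n$ to $n\log n$.
\item The order of our condition cannot be improved, even with unlimited computation (Proposition~\ref{prop:lower}).
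\end{itemize}

\section{Preliminaries}

\subsection{Notation and Tools}

For a sign vector $y$ and an index set $S$, we write $y_S=\prod_{i\in S}y_i$, with $y_\emptyset=1$. The entrywise product is $\circ$, the all-ones vector is $\one$, and $\avg$ is the arithmetic mean. Logarithms are natural, and $\sign(0)=1$. We use three standard facts.
\begin{itemize}
\item \citep{mcdiarmid} If a function $f$ of independent variables changes by at most $c_i$ when its $i$-th argument changes, then $\mathbb{P}\{f-\mathbb{E}f\ge a\}\le\exp(-2a^2/\sum_ic_i^2)$ for $a>0$.
\item \citep{gls} An integer-valued submodular function can be minimized in deterministic polynomial time, given an evaluation oracle.
\item \citep{bh} The two error probabilities of any test between distributions $P$ and $Q$ have average at least $\frac14\exp(-\mathrm{KL}(P\|Q))$.
\end{itemize}

\subsection{The Inference Task}

Let $n\ge m\ge2$. Throughout, a \emph{hypergraph} has at most $n^m$ hyperedges, each a nonempty set of at most $m$ nodes. Repeated hyperedges are allowed and count as distinct. This includes all simple $m$-uniform hypergraphs on $n$ nodes.

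\begin{definition}[Generative Model]\label{def:model}
\textbf{Known:} a hypergraph $\G=(\V,\E)$ and noise levels $p,q\in[0,1/2)$.
\textbf{Hidden:} an arbitrary $y^*\in\{\pm1\}^\V$.
\textbf{Observed:} $X_e=y^*_e\xi_e$ for $e\in\E$, and $z_i=y^*_i\zeta_i$ for $i\in\V$. The signs $\xi_e$ and $\zeta_i$ are independent, and equal $-1$ with probability $p$ and $q$, respectively.
\textbf{Goal:} output $y^*$.
\end{definition}

We write $\theta=1-2p=\mathbb{E}\xi_e$ and $\tau=1-2q=\mathbb{E}\zeta_i$. Both may depend on $n$. Unless stated otherwise, $|\V|=n$.

\section{Hypergraph Structural Properties}

This section is deterministic. We first define our expansion parameter, and then give a decomposition that applies to every sufficiently dense hypergraph.

\subsection{Parity Expansion}

\begin{definition}[Parity Cheeger Constant]\label{def:psi}
For $S\subseteq\V$, let $\partial S=\{e\in\E:|e\cap S|\text{ is odd}\}$ and $\|S\|=\min(|S|,n-|S|)$. Define
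\[
\psi_\G=\min_{\emptyset\ne S\subsetneq\V}\frac{|\partial S|}{\|S\|}\,.
\]
\end{definition}

For graphs this is the usual edge expansion. We compare it with the parameter of \citet{ke}. Let $\G$ be $m$-uniform with $m=2r$. The boundary of a family $\mathcal{S}$ of $r$-subsets of $\V$ consists of the hyperedges that split into a member and a non-member of $\mathcal{S}$. Then $\phi_\G$ is the least ratio of boundary size to $|\mathcal{S}|$, over $0<|\mathcal{S}|\le\frac12\binom nr$.\footnote{The printed definition also places non-edges in the boundary, which would make $\phi_\G$ independent of $\E$. We count only hyperedges, as the proof of the Cheeger-type inequality in that paper does.}

\begin{proposition}[Comparison of Cheeger Constants]\label{prop:compare}
If $\G$ is $m$-uniform, $m=2r$ and $n\ge2m$, then
\[
\psi_\G\ge\frac1m\binom{\lceil n/2\rceil}{r-1}\phi_\G\,.
\]
\end{proposition}

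\begin{proof}
Since $m$ is even, $\partial S=\partial(\V\setminus S)$, so assume $1\le s=|S|\le n/2$. Let $\mathcal{S}$ consist of the $r$-sets that meet $S$ in an odd number of nodes. Both $\mathcal{S}$ and its complement have boundary $\partial S$. The family $\mathcal{S}$ has at least $s\binom{n-s}{r-1}$ members, and its complement has at least $\binom{n-s}{r}\ge\frac sm\binom{n-s}{r-1}$. Apply the definition of $\phi_\G$ to the smaller family.
\end{proof}

The next lemma says that, under expansion, knowing most parities determines most labels.

\begin{lemma}[Undetermined Nodes]\label{lem:null}
Suppose $\psi_\G>0$, and let $\E_0\subseteq\E$ satisfy $|\E_0|\le\psi_\G n/8$. Put
\[
\N=\{S:\partial S\subseteq\E_0\},\qquad
\N_0=\{S\in\N:|S|\le n/2\},\qquad
U(\E_0)=\bigcup_{S\in\N_0}S\,.
\]
Then $|U(\E_0)|\le2|\E_0|/\psi_\G$. For $S\in\N\setminus\N_0$, the set $S\setminus U(\E_0)$ does not depend on $S$ and has at least $5n/8$ elements. Both sets can be computed in polynomial time.
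\end{lemma}

\begin{proof}
Under symmetric difference, $\N$ is a vector space over $\mathbb{F}_2$. Every $S\in\N$ has $\|S\|\le|\E_0|/\psi_\G\le n/8$. So the sum of two members of $\N_0$, or of two members of $\N\setminus\N_0$, has size at most $n/4$ and lies in $\N_0$. Thus $\N_0$ is a subspace of index at most $2$.

A uniformly random member of $\N_0$ contains each node of $U(\E_0)$ with probability $1/2$. Hence $|U(\E_0)|\le2|\E_0|/\psi_\G\le n/4$. Members of $\N\setminus\N_0$ have size at least $7n/8$ and differ from one another only inside $U(\E_0)$. Finally, the indicator of $|S|>n/2$ is a linear function on $\N$, so Gaussian elimination gives bases of $\N$ and $\N_0$.
\end{proof}

\subsection{Layered Decomposition}

A vote at a single node can be unreliable, because all hyperedges through it may pass through a few other nodes. We therefore vote on parities of small sets, which we call blocks. A vote may use earlier blocks freely, but each node observation may have only a small total weight over all votes.

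\begin{definition}[Layered Decomposition]\label{def:decomp}
A \emph{layered decomposition} of $\G$ consists of a set $\Bl$ of \emph{blocks} and a nonempty set $F\subseteq\E$ of \emph{checks}. Each block $v$ has a layer in $\{1,\dots,m\}$, a nonempty set $K_v\subseteq\V$, and a nonempty set $G_v\subseteq\E$ of \emph{voters}. The sets $F$ and $G_v$, $v\in\Bl$, are pairwise disjoint. Each hyperedge $e$ in these sets has a set $P_e\subseteq\Bl$ of \emph{parents}, subject to two rules.
\begin{itemize}
\item A check $e$ is the disjoint union of the sets $K_w$, $w\in P_e$.
\item A voter $e\in G_v$ is the disjoint union of $K_v$, the sets $K_w$ for $w\in P_e$, and a possibly empty set $R_e$. Its parents lie in lower layers than $v$, and $r_v:=|R_e|$ is the same for all $e\in G_v$.
\end{itemize}
The \emph{load} of $v$ on node $i$ is $\lambda_{v,i}=|\{e\in G_v:i\in R_e\}|/|G_v|$. We speak of a \emph{$(d,\lambda)$-decomposition} if
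\begin{enumerate}
\item[(D1)] $|G_v|\ge d$ for every block $v$;
\item[(D2)] $\sum_v\lambda_{v,i}\le\lambda$ for every node $i$;
\item[(D3)] for every $s\in\{\pm1\}^\Bl$, the set $F(s)=\{e\in F:s_{P_e}=-1\}$ is empty or has size at least $d$.
\end{enumerate}
\end{definition}

Note that $|P_e|\le m$ and $\sum_i\lambda_{v,i}=r_v\le m$. Sets $K_v$ of different blocks may overlap or coincide.

\begin{theorem}[Existence of a Decomposition]\label{thm:decomp}
Let $0<\epsilon\le1$, and let $d\ge1$ be an integer. Every hypergraph with $u\ge1$ nodes and at least $(12m^2\epsilon^{-m})^{m+1}ud$ hyperedges has a $(d,3m\epsilon)$-decomposition. For $u\le n$, one can be computed deterministically in time $n^{O(m)}$.
\end{theorem}

The proof is in Appendix~\ref{app:decomp}.

\begin{remark}
Greedily grouping hyperedges around frequent subsets follows \citet{gkm} and \citet{ghkm}. Votes that substitute node observations, analyzed by bounded differences, appear in \citet{ghoshal} for $m=3$. Property (D3) comes from charging light codewords to the rank, as in \citet{kps}. The additional feature here is (D2). It makes simultaneous failures of many votes exponentially unlikely, however irregular the hypergraph is.
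\end{remark}

\section{Exact Recovery in Polynomial Time}

Our algorithm has two stages. The first uses $X$ and $z$ together to recover most hyperedge parities. The second turns parities into labels, calling the first stage again on the nodes that remain undetermined. Throughout, we set
\begin{equation}\label{eq:B}
B=\left(\frac{2m}{1-2q}\right)^{cm^3}\frac{\log n}{(1-2p)^2}\,,
\end{equation}
where $c$ is a sufficiently large absolute constant.

\subsection{Stage One: Inference of Hyperedge Parities}

Fix a $(d,\lambda)$-decomposition and a check $e_0\in F$. The true label of block $v$ is $x^*_v=y^*_{K_v}$. We want to find $y^*_{e_0}=x^*_{P_{e_0}}$. For a labeling $x$ of the blocks, define
\[
A_v(x)=\frac1{\theta\tau^{r_v}}\avg_{e\in G_v}X_e\,z_{R_e}\,x_{P_e}\,,
\qquad
a_v(x)=\avg_{e\in G_v}x_{P_e}\,.
\]
Both depend only on labels in layers below that of $v$. A labeling $x$ of a subset $W\subseteq\Bl$ therefore has two extensions $\hat x$ and $\bar x$ to $\Bl$, computed layer by layer:
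\[
\hat x_v=\sign A_v(\hat x),\qquad\bar x_v=\sign a_v(\bar x)\qquad(v\notin W).
\]
The first fills in the missing labels by voting. The second uses no data, and describes how errors on $W$ would spread through noiseless votes.

\paragraph{The game.}
Player $+$ claims that $y^*_{e_0}=1$, and player $-$ claims that $y^*_{e_0}=-1$. They hold labelings $x^+$ and $x^-$ of a common set $W$. Initially $W=P_{e_0}$, and they choose labelings with $x^+_W=1$ and $x^-_W=-1$. Whenever both must choose, player $+$ goes first. They play an odd number $T$ of rounds. With $\sigma=x^+\circ x^-$, a round runs as follows.
\begin{enumerate}
\item \emph{Test.} Call a block $v\notin W$ \emph{split} if $|a_v(\bar\sigma)|\le1/2$.
\begin{itemize}
\item If a split block exists, the \emph{tested block} $v$ is one of lowest layer, chosen by a fixed rule. The \emph{test set} is $H=G_v$, and the player holding $x$ scores $|A_v(\hat x)|$.
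\item Otherwise the test set is $H=F(\bar\sigma)$, which contains $e_0$. The player holding $x$ scores $\avg_{e\in H}X_e\hat x_{P_e}$.
\end{itemize}
The higher score wins the round, with ties going to player $+$.
\item \emph{List.} A \emph{descent} from $H$ picks a uniform $e\in H$ and stops if $P_e=\emptyset$. Otherwise it visits a uniform $w\in P_e$ and continues from $G_w$. A \emph{probe} consists of the tested block, if there is one, and the blocks outside $W$ visited by one descent. It has at most $m$ blocks. The \emph{list} is the union of $b$ independent probes.
\item \emph{Objection.} The loser of the round either passes or selects a block from the list. A selected block is added to $W$, and both players label it.
\end{enumerate}
The player who wins more rounds wins the game.

A \emph{history} records the initial $\sigma$ and, for each completed round, either a pass or the selected block $w$ together with $\sigma_w$. It determines $W$, $\sigma$ and $H$. The algorithm draws all lists in advance, using fresh randomness for each history. The resulting \emph{history tree} is independent of the observations. What remains is a finite game of perfect information without draws. The algorithm solves it by backward induction and outputs the claim of the player who has a winning strategy.

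The idea is that a truthful player can lose a round only because some votes are faulty, and the list then tends to contain one of them. By (D2), no play can collect many faulty votes. This gives the following theorem, proved in Appendix~\ref{app:game}, where $d,\lambda,b,T$ are specified.

\begin{theorem}[Inference of Parities]\label{thm:parities}
Consider any hypergraph on $u\le n$ nodes, observed as in Definition~\ref{def:model}. There is a set $\E_0$ of at most $Bu$ hyperedges, computed deterministically without looking at $X$ or $z$, and a randomized algorithm that outputs $y^*_e$ for all $e\notin\E_0$ with probability at least $1-n^{-2}$. The total running time is $n^{O(m)}$, uniformly in $p$ and $q$.
\end{theorem}

\begin{remark}
Deciding a claim by a contest between two provers is the idea of refereed games \citep{feige} and of debate \citep{irving}. Here the game is small enough for the algorithm to solve by itself. Growing a disagreement one check at a time, so that the number of cases does not depend on node degrees, is related to the cluster counting of \citet{dumer}.
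\end{remark}

\subsection{Stage Two: Inference of Node Labels}

We can now state and prove the main result.

\begin{theorem}[Exact Inference at Logarithmic Expansion]\label{thm:main}
Let $m\ge2$ and $p,q\in[0,1/2)$, and let $B$ be as in \eqref{eq:B}. There is a randomized algorithm running in time $n^{O(m)}$ that, on every hypergraph with $\psi_\G\ge8B$, outputs $y^*$ with probability at least
\[
1-\frac1n-\exp\left(-\frac{(1-2q)^2n}{4}\right).
\]
\end{theorem}

\begin{proof}
We first describe the algorithm assuming that every call to Theorem~\ref{thm:parities} succeeds.

Call it on $\G$ to obtain all parities outside a set $\E_0$ with $|\E_0|\le Bn\le\psi_\G n/8$. Solve the system $y_e=y^*_e$, $e\notin\E_0$, by Gaussian elimination. In the notation of Lemma~\ref{lem:null}, its solutions are obtained by flipping $y^*$ on members of $\N$. Let $U_1=U(\E_0)$, so that $|U_1|\le n/4$. The solutions have at most two restrictions to $\V\setminus U_1$. If there are two, they differ in $k\ge5n/8$ places, and we keep the one closer to $z$. By bounded differences, this choice is wrong with probability at most $e^{-\tau^2k/2}\le e^{-\tau^2n/4}$.

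Now suppose that the labels outside a nonempty set $U_j$ are known, where $|U_j|\le n/4$. Consider the hypergraph on $U_j$ formed by the nonempty sets $e\cap U_j$, with multiplicity. The observations
\[
X_e\,y^*_{e\setminus U_j}=y^*_{e\cap U_j}\,\xi_e
\]
and $(z_i)_{i\in U_j}$ follow Definition~\ref{def:model}. After calling Theorem~\ref{thm:parities} on them, we know $y^*_e$ for all $e\in\E$ outside a set $\E_j$ with $|\E_j|\le B|U_j|$. Find a labeling that has these parities and the known labels. It differs from $y^*$ on a set $S\subseteq U_j$ with $\partial S\subseteq\E_j$. By Lemma~\ref{lem:null}, it is correct outside
\[
U_{j+1}=U_j\cap U(\E_j),\qquad\text{where}\quad|U_{j+1}|\le\frac{2B|U_j|}{\psi_\G}\le\frac{|U_j|}4\,.
\]
So all labels are known after at most $1+\log_4n\le n$ calls.

The sets $\E_j$ and $U_j$ do not depend on the observations. Each call, when supplied with the true labels outside $U_j$, therefore fails with probability at most $n^{-2}$. If none of these calls fails and the choice made with $z$ is right, the algorithm is correct by induction. A union bound finishes the proof.
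\end{proof}

\begin{corollary}[Guarantee in Terms of $\phi_\G$]\label{cor:phi}
Fix an even $m$ and $q<1/2$. There is a constant $C=C(m,q)$ such that polynomial-time exact inference succeeds with probability $1-O(1/n)$ on every $m$-uniform hypergraph with
\[
\phi_\G\ge\frac{C\log n}{(1-2p)^2\,n^{m/2-1}}\,.
\]
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:compare} with Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The failure bound of \citet{ke} contains the term
\[
2n^m\exp\left(-\frac{\theta^2\phi_\G^{2m}}{8n^m\max(|\E|,n^{m-1})}\right),
\]
which exceeds $1$ unless $\phi_\G\ge n^{1-1/(2m)}$. For fixed $p,q$ and large $n$, Corollary~\ref{cor:phi} thus covers every hypergraph that their two-stage guarantee covers. We compare at fixed $p$ because their printed bound cannot hold for all $\theta\to0$. On the complete hypergraph with $m=6$ and $\theta=n^{-4}$ it tends to zero, although the divergence of $X$ from pure noise is at most $|\E|\theta^2\le n^{-2}$. Our proofs use no result from that paper.

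Our algorithm relies on $z$ throughout. We make no claim about their conic program or about recovery from $X$ alone. We have not optimized the dependence of $B$ on $m$ and $q$.
\end{remark}

\section{Examples and Optimality}

In this section $m$ and $q<1/2$ are fixed, and $n$ is large. We begin with complete hypergraphs.

\begin{proposition}[Complete Hypergraphs]\label{prop:complete}
For $n\ge4m$, the complete $m$-uniform hypergraph has $\psi_\G\ge\frac1{2m}\binom{\lceil n/2\rceil}{m-1}=\Omega(n^{m-1})$.
\end{proposition}

\begin{proof}
If $|S|\le n/2$, count the $|S|\binom{n-|S|}{m-1}$ hyperedges with exactly one node in $S$. If $|S|>n/2$ and $m$ is even, pass to the complement. If $|S|>n/2$ and $m$ is odd, count the $\binom{|S|}m\ge\frac n{4m}\binom{|S|}{m-1}$ hyperedges inside $S$, and use $\|S\|\le n/2$.
\end{proof}

Unlike $\phi_\G$, parity expansion survives very sparse sampling.

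\begin{proposition}[Subsampled Hypergraphs]\label{prop:sample}
Let $\G'$ keep each hyperedge of $\G$ independently with probability $\pi$, where $\pi\psi_\G\ge24\log n$. Then $\psi_{\G'}\ge\pi\psi_\G/2$ with probability at least $1-3n^{-2}$.
\end{proposition}

\begin{proof}
By the Chernoff bound, a set with $\|S\|=s$ keeps fewer than $\pi\psi_\G s/2$ boundary hyperedges with probability at most $e^{-\pi\psi_\G s/8}\le n^{-3s}$. There are at most $2n^s$ such sets. Sum over $s\ge1$.
\end{proof}

\begin{corollary}[Sparse Hypergraphs and Regular Expanders]
For fixed $p<1/2$, the condition of Theorem~\ref{thm:main} is met by
\begin{enumerate}
\item[(a)] some $m$-uniform hypergraphs with $O(n\log n)$ hyperedges;
\item[(b)] for even $m\ge4$, all $m$-uniform hypergraphs with $\phi_\G=\Omega(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), subsample the complete hypergraph with $\pi$ a large multiple of $n^{1-m}\log n$. Part (b) follows from Proposition~\ref{prop:compare}.
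\end{proof}

Part (b) includes the $d$-regular expanders of \citet{ke}, with a fixed expansion constant, for every $d\ge1$. That paper requires $d=\Omega(n(\log n)^{1/(2m)})$. Finally, we show that the order $\log n/(1-2p)^2$ is necessary.

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $p,q\in(0,1/2)$. There is $c_m>0$ such that, for all large $n$ and every integer
\[
1\le k\le\min\left(\frac{p\log n}{4(1-2p)^2},\ c_mn^{m-3/2}\right),
\]
some $m$-uniform hypergraph with $\psi_\G=k$ has the following property. For uniformly random $y^*$, every estimator outputs $y^*$ with probability at most $\exp(-qn^{1/4}/8)$.
\end{proposition}

\begin{proof}
Take a complete hypergraph on a core of $n-\lfloor\sqrt n\rfloor$ nodes. Attach each remaining node by $k$ hyperedges whose other nodes lie in the core.

If $S$ misses the core, then $|\partial S|=k|S|$. If $S$ contains the core, then either $m$ is even and we pass to the complement, or $m$ is odd and $\partial S$ contains all core hyperedges. Otherwise $S$ divides the core into two parts, the smaller of size $s\ge1$. Then $\|S\|\le2s\sqrt n$, while $|\partial S|=\Omega(sn^{m-1})$ by Proposition~\ref{prop:complete}. Hence $\psi_\G=k$ if $c_m$ is small.

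Reveal the core labels to the estimator. The other labels then form independent binary testing problems. Each has divergence
\[
k\theta\log\frac{1-p}p+\tau\log\frac{1-q}q\le\frac{k\theta^2}p+\log\frac1q\,,
\]
and so has Bayes error at least $qn^{-1/4}/4$. There are at least $\sqrt n/2$ such problems.
\end{proof}

\appendix

\section{Proof of the Layered Decomposition}\label{app:decomp}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Put $\mu=\epsilon^m/(12m^2)$, so that $|\E|\ge\mu^{-m-1}ud$. We build the layers in increasing order while maintaining a set of \emph{active} hyperedges. Each active $e$ is the disjoint union of a \emph{remainder} and the sets $K_w$ of its current parents. All active remainders have the same size.

At the start, the active hyperedges are those of the most common size, and they have no parents. There are at least $|\E|/m$ of them. We show that building a layer shrinks the remainders and keeps at least a $\mu$ fraction of the active hyperedges. So the remainders are empty after at most $m$ layers, and by induction the number $M$ of active hyperedges always satisfies
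\begin{equation}\label{eq:M}
M\ge\mu^m|\E|/m\ge12m\,\epsilon^{-m}ud\,.
\end{equation}

\emph{Building one layer.}
Place the $M$ active hyperedges in a pool. Let $\deg(K)$ be the number of hyperedges currently in the pool whose remainder contains $K$. While the pool has at least $M/2$ members, do the following.
\begin{enumerate}
\item Choose a nonempty $K$ maximizing $\deg(K)\epsilon^{-|K|}$. Create a block $v$ with $K_v=K$, and let $g_v=\deg(K)$.
\item Remove these $g_v$ hyperedges from the pool, and delete $K$ from their remainders. Let $\lceil g_v/2\rceil$ of them form $G_v$, with $R_e$ equal to the new remainder. The other $\lfloor g_v/2\rfloor$ \emph{survive} and receive $v$ as an additional parent.
\item For each node $i$ whose total load from this layer has just reached or exceeded $\epsilon$, discard all pool members whose remainder contains $i$. Let $\delta_i$ be the number discarded on account of $i$.
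\end{enumerate}
When $v$ is created, the choice of $K$ gives
\begin{equation}\label{eq:greedy}
\deg(K\cup\{i\})\le\epsilon g_v\quad(i\notin K),
\qquad
\deg(\{i\})\le\epsilon^{1-m}g_v\quad(\text{all }i).
\end{equation}
The first inequality gives $\lambda_{v,i}\le2\epsilon$. After Step~3 is applied to a node, it receives no more load in this layer. So each layer puts load at most $3\epsilon$ on each node, which proves (D2).

Some node has $\deg(\{i\})\ge M/(2u)$. The second inequality and \eqref{eq:M} therefore give
\[
g_v\ge\epsilon^mM/(2u)\ge6md\,.
\]
This proves (D1). It also shows that the layer has at most $2u\epsilon^{-m}$ blocks.

\emph{Counting survivors.}
In this paragraph, sums over $v$ range over the current layer. The pool only shrinks, so \eqref{eq:greedy} gives $\delta_i\le\epsilon^{1-m}g_v$ for every $v$ that put load on $i$. For each node treated in Step~3, it follows that
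\[
\epsilon\,\delta_i\le\sum_v\lambda_{v,i}\,\delta_i\le\epsilon^{1-m}\sum_v\lambda_{v,i}\,g_v\,.
\]
Summing over these nodes gives $\sum_i\delta_i\le m\epsilon^{-m}\sum_vg_v$. When the loop ends, $\sum_vg_v+\sum_i\delta_i>M/2$, and so $\sum_vg_v\ge\epsilon^mM/(4m)$. Since $\lfloor g_v/2\rfloor\ge g_v/3$, there are at least $\epsilon^mM/(12m)$ survivors. Their remainders have at most $m$ different sizes. Those of the most common size, at least $\mu M$ in number, become the new active set.

\emph{Choosing the checks.}
Let $F_0$ be the final active set. We have $|\Bl|\le2mu\epsilon^{-m}$, so \eqref{eq:M} gives $|F_0|>d|\Bl|$. For $F\subseteq F_0$, let $\rank(F)$ be the rank over $\mathbb{F}_2$ of the incidence vectors of the sets $P_e$, $e\in F$. Choose $F$ maximizing $|F|-d\rank(F)$, by submodular minimization. The value at $F_0$ is positive, so $F\ne\emptyset$.

Suppose $F(s)\ne\emptyset$. The vectors of $F\setminus F(s)$ lie in a hyperplane that contains no vector of $F(s)$. Removing $F(s)$ thus lowers the rank, and maximality forces $|F(s)|\ge d$. This is (D3).

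Each pass through the loop removes a hyperedge and examines at most $2^m|\E|$ sets $K$. The running time is therefore $n^{O(m)}$.
\end{proof}

\section{Proof of Inference of Parities}\label{app:game}

Set
\[
\kappa=\frac{\tau^m}{16},\qquad
\beta=\Big(\frac\kappa{2m}\Big)^m,\qquad
b=\Big\lceil\Big(\frac{40m}\beta\Big)^2\Big\rceil,\qquad
D=2mb+1,\qquad
\lambda=\frac{\kappa^2}{2m\log(64D^8)}\,.
\]
Let $T$ be the least odd integer with $D^T\ge3\cdot2^mn^{m+2}$, and let
\[
d=\big\lceil2(\theta\kappa)^{-2}\log(4n^mD^{2T})\big\rceil\,.
\]
Since $\beta b/4\ge10m\sqrt b$ and $e^x\ge x^4/24$ for $x\ge0$, we have
\begin{equation}\label{eq:b}
e^{\beta b/4}\ge2D^2 .
\end{equation}

Fix a $(d,\lambda)$-decomposition and a check $e_0$, both chosen without looking at the observations. The history tree has at most $2^m$ roots, and each history has at most $D$ children. So it has at most $2^mD^T$ complete paths, and at most $2^mD^T$ histories at which a round is played.

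Call the player with the correct claim \emph{honest}. She will always label blocks by $x^*$. At a history with difference $\sigma$, the two labelings of $W$ are then $x^*\circ\rho$, where $\rho=\one$ for her and $\rho=\sigma$ for her opponent. For $x=x^*\circ\rho$, let
\[
\varepsilon^\rho=\hat x\circ x^*\in\{\pm1\}^\Bl
\]
be the error of its extension by voting. The model gives
\begin{equation}\label{eq:scores}
x^*_vA_v(\hat x)=\frac1{\theta\tau^{r_v}}\avg_{e\in G_v}\xi_e\,\zeta_{R_e}\,\varepsilon^\rho_{P_e}\,,
\qquad
X_e\hat x_{P_e}=\xi_e\,\varepsilon^\rho_{P_e}\quad(e\in F).
\end{equation}

We use three notions, none of which depends on $\xi$.
\begin{itemize}
\item A block $v$ is \emph{faulty} at a history if, for some $\rho\in\{\one,\sigma\}$,
\begin{equation}\label{eq:faulty}
\Big|\avg_{e\in G_v}(\zeta_{R_e}-\tau^{r_v})\,\bar\rho_{P_e}\Big|>\kappa\,.
\end{equation}
\item A history is \emph{exposed} if, with $\zeta$ fixed, one random probe contains a faulty block with probability at least $\beta$.
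\item A history is a \emph{miss} if it is exposed but its list contains no faulty block.
\end{itemize}
The next three lemmas control the three sources of randomness. For checks we put $R_e=\emptyset$.

\begin{lemma}[Hyperedge Noise]\label{lem:xi}
With probability at least $1-2^mD^{-T}$,
\begin{equation}\label{eq:xi}
\Big|\avg_{e\in J}(\xi_e-\theta)\,\zeta_{R_e}\,\varepsilon^\rho_{P_e}\Big|\le\theta\kappa
\end{equation}
holds at every history where a round is played, for both $\rho\in\{\one,\sigma\}$, and for every set $J$ among $F(\bar\sigma)$ and the $G_v$.
\end{lemma}

\begin{proof}
Condition on $\zeta$ and the history tree, and fix a history, $\rho$ and $J$. If $J=G_v$, the signs $\varepsilon^\rho_{P_e}$ for $e\in J$ depend on $\xi$ only through voters of lower layers. If $J=F(\bar\sigma)$, they depend on $\xi$ only through voters. In both cases they are independent of $(\xi_e)_{e\in J}$.

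Also $|J|\ge d$, by (D1), or by (D3) and $e_0\in F(\bar\sigma)$. By bounded differences, \eqref{eq:xi} fails with probability at most $2\exp(-d\theta^2\kappa^2/2)\le(2n^mD^{2T})^{-1}$. Take a union bound over at most $2^mD^T$ histories, two values of $\rho$, and $|\Bl|+1\le n^m$ sets $J$.
\end{proof}

\begin{lemma}[Node Noise]\label{lem:zeta}
With probability at least $1-2^mD^{-T}$, every path of the history tree has fewer than $T/4$ rounds in which the selected block is faulty at the current history.
\end{lemma}

\begin{proof}
Condition on the history tree, which is independent of $\zeta$. Fix a path and $t=\lceil T/4\rceil$ of its rounds in which blocks $v_1,\dots,v_t$ are selected. These blocks are distinct, since a selected block enters $W$. For each of them, fix the choice of $\rho$ and the sign of the average in \eqref{eq:faulty}. There are $4^t$ ways to do so. If all $t$ blocks are faulty in the chosen ways, then for certain fixed signs $s_e$,
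\[
f(\zeta):=\sum_{j=1}^t\avg_{e\in G_{v_j}}s_e\,(\zeta_{R_e}-\tau^{r_{v_j}})>\kappa t\,.
\]
We have $\mathbb{E}f=0$. Changing $\zeta_i$ changes $f$ by at most $2\ell_i$, where $\ell_i=\sum_j\lambda_{v_j,i}$. By (D2), $\ell_i\le\lambda$, and moreover $\sum_i\ell_i\le mt$. Hence $\sum_i(2\ell_i)^2\le4\lambda mt$. The probability that all $t$ blocks are faulty is therefore at most
\[
4^t\exp\Big(-\frac{\kappa^2t}{2m\lambda}\Big)=(2D^2)^{-4t}\le(2D^2)^{-T}.
\]
Take a union bound over at most $2^mD^T$ paths and $2^T$ sets of rounds.
\end{proof}

\begin{lemma}[Random Lists]\label{lem:lists}
With probability at least $1-2^mD^{-T}$, every path of the history tree has fewer than $T/4$ misses.
\end{lemma}

\begin{proof}
Condition on $\zeta$, and number the children of each history by a fixed rule. Fix a root, a sequence in $\{1,\dots,D\}^T$, and a set of $\lceil T/4\rceil$ rounds. Follow the sequence from the root, revealing the lists one at a time, and stop if the required child does not exist.

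Whether the current history is exposed is determined before its list is revealed. Its conditional probability of being a miss is thus at most $(1-\beta)^b$. So the path exists and has a miss in every chosen round with probability at most $e^{-\beta bT/4}\le(2D^2)^{-T}$, by \eqref{eq:b}. Take a union bound over the at most $2^mD^T2^T$ choices.
\end{proof}

The remaining step is deterministic.

\begin{lemma}[Lost Rounds Are Exposed]\label{lem:exposed}
On the event of Lemma~\ref{lem:xi}, the honest player wins the round at every history that is not exposed.
\end{lemma}

\begin{proof}
Fix a history that is not exposed, and fix $\rho\in\{\one,\sigma\}$ and $x=x^*\circ\rho$. Call a block $w$ \emph{deviant} if $\varepsilon^\rho_w\ne\bar\rho_w$. No block of $W$ is deviant. Call a set of voters or checks \emph{dirty} if more than a $\kappa/2$ fraction of its members have a deviant parent.

\emph{Step 1: accuracy of one vote.} If $w$ is not faulty and $G_w$ is not dirty, then
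\begin{equation}\label{eq:accurate}
\big|x^*_wA_w(\hat x)-a_w(\bar\rho)\big|\le3\kappa/\tau^{r_w}\le3/16\,.
\end{equation}
To see this, start from \eqref{eq:scores}. Replace $\xi_e$ by $\theta$, then $\varepsilon^\rho_{P_e}$ by $\bar\rho_{P_e}$, and then $\zeta_{R_e}$ by $\tau^{r_w}$. Each replacement changes the value by at most $\kappa/\tau^{r_w}$. The three reasons are \eqref{eq:xi}, that $G_w$ is not dirty, and that $w$ is not faulty.

\emph{Step 2: tracing a deviation.} Suppose $w\notin W$ is not split. Then $|a_w(\bar\rho)|>1/2$. For $\rho=\sigma$ this is the definition, and for $\rho=\one$ we have $\bar\rho=\one$ and $a_w(\bar\rho)=1$. So \eqref{eq:accurate} would imply
\[
\varepsilon^\rho_w=x^*_w\sign A_w(\hat x)=\sign a_w(\bar\rho)=\bar\rho_w\,.
\]
Consequently, if $w$ is deviant and not split, then $w$ is faulty or $G_w$ is dirty.

\emph{Step 3: the test set is not dirty.} A descent from the test set $H$ visits no split block, because either none exists or the tested block is a split block of lowest layer. From any dirty set, one step of the descent reaches a deviant block with probability at least $\kappa/(2m)$. That block lies outside $W$. By Step~2, either it is faulty or the descent continues from another dirty set.

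Layers strictly decrease along a descent. Voters of layer $1$ have no parents, so their sets are never dirty. If $H$ were dirty, the probe would therefore contain a faulty block with probability at least $(\kappa/(2m))^m=\beta$, and the history would be exposed. Hence $H$ is not dirty, for either value of $\rho$.

\emph{Step 4: the scores.} Suppose there is a tested block $v$. It belongs to every probe, so it is not faulty. By \eqref{eq:accurate}, the honest player scores at least $1-3/16$, and her opponent scores at most $1/2+3/16$. She wins the round.

Otherwise $H=F(\bar\sigma)$. By \eqref{eq:scores}, \eqref{eq:xi} and Step~3, the score of the player holding $x^*\circ\rho$ is within $2\theta\kappa\le\theta/8$ of $\theta\avg_{e\in H}\bar\rho_{P_e}$. The last quantity is $\theta$ for $\rho=\one$ and $-\theta$ for $\rho=\sigma$. Again the honest player wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parities}]
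\emph{One parity.} The events of Lemmas~\ref{lem:xi}--\ref{lem:lists} hold together with probability at least $1-3\cdot2^mD^{-T}\ge1-n^{-m-2}$. Assume that they do.

Let the honest player label by $x^*$. Whenever she loses a round, let her select a faulty block from the list if there is one, and pass otherwise. By Lemma~\ref{lem:exposed}, each round that she loses is either a miss or a round in which a faulty block is selected. Whatever her opponent does, there are fewer than $T/4$ rounds of each kind. She thus has a winning strategy, and the algorithm outputs $y^*_{e_0}$. This strategy depends on $x^*$ and $\zeta$, but only its existence is needed.

\emph{Many parities.} Let $\epsilon=\lambda/(3m)$ and $\Gamma=2m/\tau\ge4$. The definitions give
\[
D\le\Gamma^{O(m^2)},\qquad
D^T\le3\cdot2^mn^{m+2}D^2,\qquad
\epsilon^{-1}\le\Gamma^{O(m)},\qquad
d\le\Gamma^{O(m)}\theta^{-2}\log n\,,
\]
with absolute implied constants. If $c$ in \eqref{eq:B} is large enough, then
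\[
B\ge D\qquad\text{and}\qquad B\ge(12m^2\epsilon^{-m})^{m+1}d\,.
\]
While at least $Bu$ hyperedges remain, apply Theorem~\ref{thm:decomp} to them. Take the first check $e_0$, decide its parity by the game, and remove $e_0$. Let $\E_0$ be the set left at the end. The decompositions and the removed hyperedges do not depend on the observations or on the outcomes of the games. Each of the at most $n^m$ games therefore fails with probability at most $n^{-m-2}$. By a union bound, all succeed with probability at least $1-n^{-2}$.

\emph{Running time.} A game is played only if $D\le B\le n^m$, and then $D^T=n^{O(m)}$. A position at the start of a round is specified by a history and the labeling $x^+$ of at most $m+T$ blocks. The number of positions is thus $O(4^m(2D)^T)=n^{O(m)}$. The lists, extensions and scores at each position take time $n^{O(m)}$ to compute.
\end{proof}

\end{document}
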